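Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# An Elementary Proof of Sequence Independent Lifting for Rational Mixed-Integer Programs

We prove from first principles Atamtürk's theorem on superadditive lifting of integer variables fixed at finite bounds in a rational mixed-integer program, including its bound on the dimension of the lifted face. The one substantial ingredient is the existence of optimal solutions to the lifting problems. We replace the polyhedral theory behind that step with a short subsequence argument, and show that the step itself cannot be avoided.

*Subject classifications:* integer programming: lifting, superadditivity, existence of optimal solutions.

## 1. Introduction

Lifting turns an inequality that holds when some variables are fixed into one that holds when they are released. If the lifting function has a superadditive lower bound, all the new coefficients can be read off at once. This principle is due to Wolsey (1977) for 0–1 programs and to Gu et al. (2000) for mixed 0–1 programs. Atamtürk (2004, Theorem 5) proves it for rational programs with general integer variables fixed at their bounds. He also bounds the dimension of the lifted face when the coefficients are exact. Richard and Tawarmalani (2010) place superadditive lifting in a nonlinear framework based on convex extensions.

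Atamtürk's printed argument is short, but it takes as known that the lifting problems have optimal solutions. Because the unfixed variables may be unbounded, this is the existence theorem of Meyer (1974). The textbook justification passes through the Minkowski–Weyl theorem, the polyhedrality of the mixed-integer hull, and the solvability of bounded linear programs.

This note gives a complete proof that uses none of these results. It needs only two facts about sequences: a bounded sequence in $\mathbb R^n$ has a convergent subsequence, and a sequence of integers that is bounded above has a largest term. The idea is to move the points of a maximizing sequence slightly so that they all have the same fractional part. One of the moved points is then optimal.

The simplification lies in this existence step. The rest follows Atamtürk's outline, with one step removed and a small gap closed, so a reader who grants Meyer's theorem gains only a modest streamlining. Section 5 shows, however, that the dimension bound contains Meyer's existence theorem as a special case. Every complete proof must therefore supply it.

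## 2. The Lifting Function

Let $P=\{x\in\mathbb R^C\times\mathbb Z^I: Ax\le b\}$, where $A$ is a rational matrix with $m$ rows and with columns $A_i$. Let $L$ and $U$ be disjoint subsets of $I$. Suppose that $x_i\ge l_i$ for $i\in L$ and $x_i\le u_i$ for $i\in U$ throughout $P$, where the $l_i$ and $u_i$ are integers. Put

$$F=L\cup U,\qquad R=(C\cup I)\setminus F,\qquad X=\mathbb R^C\times\mathbb Z^{I\setminus F},\qquad d=b-A_Ll_L-A_Uu_U.$$

Fixing the variables in $F$ at these bounds gives the restriction $P_R(d)=\{x_R\in X: A_Rx_R\le d\}$, which we assume is nonempty.

The *lifting function* of an inequality $\pi_Rx_R\le\pi_o$ valid for $P_R(d)$ is

$$\Phi(a)=\inf\{\pi_o-\pi_Rx_R:\ x_R\in X,\ A_Rx_R+a\le d\},\qquad a\in\mathbb R^m, \tag{1}$$

where $\inf\varnothing=+\infty$. This is Atamtürk's function, written with an infimum so that attainment is not presupposed. The data $b$, $\pi_R$ and $\pi_o$ may be real.

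It is convenient to measure each fixed variable by its distance from its bound. Set

$$z_i=x_i-l_i,\quad B_i=A_i\quad(i\in L),\qquad\qquad z_i=u_i-x_i,\quad B_i=-A_i\quad(i\in U).$$

This invertible affine change of variables preserves faces and their dimensions. In the new variables,

$$P=\{(x_R,z)\in X\times\mathbb Z_+^F:\ A_Rx_R+Bz\le d\}.$$

**Definition 1.** We call $\phi:\mathbb R^m\to\mathbb R$ *superadditive* when $\phi(a+a')\ge\phi(a)+\phi(a')$ for every pair $a,a'$. By induction, the same inequality holds for any nonempty finite sum.

## 3. Attainment in the Lifting Problems

The statement of the following lemma is due to Meyer (1974). Floors and inequalities between vectors are taken componentwise.

**Lemma 1.** *Let $S=\{x\in\mathbb R^n: Mx\le h,\ x_j\in\mathbb Z\text{ for }j\in J\}$, where $M$ is rational and $h$ is real, and let $c\in\mathbb R^n$. If $v=\sup\{cx:x\in S\}$ is finite, then it is attained.*

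**Proof.** Scale the constraints so that $M$ is integral. Choose $x^t\in S$ with $cx^t\to v$, and let $w^t=\lfloor x^t\rfloor$. Passing to a subsequence, assume that the fractional parts $x^t-w^t$ converge to a vector $f$. Then $f_j=0$ for $j\in J$, and $c(w^t+f)\to v$. For large $t$,

$$Mw^t\le h-M(x^t-w^t)<\lfloor h-Mf\rfloor+\mathbf 1.$$

As $Mw^t$ is integral, this gives $Mw^t\le h-Mf$. After discarding finitely many terms, we thus have $w^t+f\in S$ for all $t$.

A sequence of integers that is bounded above has a nonincreasing subsequence: take a largest term, then a largest later term, and so on. Doing this for each row, we may assume $Mw^1\ge Mw^2\ge\cdots$. The integral vector $w^t-w^1$ can then be added to a point of $S$ any number of times without leaving $S$. Since $v$ is finite, $c(w^t-w^1)\le0$. Hence

$$c(w^1+f)\ \ge\ c(w^t+f)\ \longrightarrow\ v,$$

and $w^1+f$ is optimal. $\square$

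**Remark 1.** The standard proof (see, for example, Conforti et al. 2014, Chapter 4) first decomposes the linear relaxation into a polytope and a cone with integral generators. It reduces $S$ modulo these generators to a bounded set and splits that set into finitely many polytopes. It then deduces that $\operatorname{conv}(S)$ is a polyhedron and optimizes over it. The proof above needs no description of $\operatorname{conv}(S)$, and it does not assume the linear programming case $J=\varnothing$.

**Remark 2.** The extraction of a monotone subsequence is the lemma of Dickson (1913). Its use for pure integer programs is classical and, to our recollection, occurs in Meyer's treatment of that case. The first paragraph of the proof is what lets the same argument handle continuous variables. We know of no source for that reduction, although it may be folklore.

## 4. Sequence Independent Lifting

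We now prove the lifting theorem in the setting of §2.

**Theorem 2** (Atamtürk 2004, Theorem 5). *Suppose that $\pi_Rx_R\le\pi_o$ is valid for $P_R(d)$, and that $\phi:\mathbb R^m\to\mathbb R$ is superadditive with $\phi\le\Phi$.*

*(i) Every point of $P$ satisfies*

$$\pi_Rx_R+\sum_{i\in L}\phi(A_i)(x_i-l_i)+\sum_{i\in U}\phi(-A_i)(u_i-x_i)\le\pi_o. \tag{2}$$

*(ii) Suppose also that $\phi(A_i)=\Phi(A_i)$ for $i\in L$ and $\phi(-A_i)=\Phi(-A_i)$ for $i\in U$. If the face of $\operatorname{conv}(P_R(d))$ defined by $\pi_Rx_R\le\pi_o$ has dimension $k$, then the face of $\operatorname{conv}(P)$ defined by (2) has dimension at least $k+|L|+|U|$.*

**Proof.** In the variables of §2, inequality (2) reads $\sum_{i\in F}\phi(B_i)z_i\le\pi_o-\pi_Rx_R$.

(i) Let $(x_R,z)\in P$. If $z=0$, then (2) is the given inequality. Otherwise $Bz$ is a nonempty sum in which each $B_i$ occurs $z_i$ times, and $x_R$ is feasible in (1) for $a=Bz$. Therefore

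$$\sum_{i\in F}\phi(B_i)z_i\ \le\ \phi(Bz)\ \le\ \Phi(Bz)\ \le\ \pi_o-\pi_Rx_R.$$

(ii) The face defined by (2) contains a copy of the given $k$-dimensional face in the subspace $z=0$. For each $i\in F$, the value $\Phi(B_i)=\phi(B_i)$ is finite, so by Lemma 1 the infimum (1) for $a=B_i$ is attained at some $x_R^i$. With $e_i$ the $i$th unit vector, the point $(x_R^i,e_i)$ lies in $P$ and satisfies (2) with equality. It has $z_i=1$, whereas $z_i=0$ on the given face and at the other new points. Thus each of these $|F|$ points raises the dimension by one. $\square$

**Remark 3.** The comparison of $\phi$ with $\Phi$ in (i) and the choice of points in (ii) are Atamtürk's. His chain uses superadditivity twice, first to separate the variables and then in the form $\phi(B_iz_i)\ge\phi(B_i)z_i$. At $z_i=0$ the second use requires $\phi(0)=0$. The hypotheses of (i) do not imply this, since $\phi-1$ satisfies them whenever $\phi$ does. Splitting $Bz$ directly into columns avoids the issue. Li et al. (2026, §3.3) write a similarly merged chain for a particular nonlinear set.

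**Remark 4.** The proof covers an empty initial face, with the convention $k=-1$. Rationality of $A$ enters only through Lemma 1, so part (i) holds for arbitrary real data.

## 5. Application: Solvability of Mixed-Integer Programs

This section is not needed for the proof of Theorem 2. It shows that the hypotheses on $\phi$ do not make the existence step any easier: the solvability of every feasible, bounded, rational mixed-integer program is an instance of part (ii). The construction uses neither Lemma 1 nor Theorem 2.

**Proposition 3.** *Let $S$, $c$ and $v$ be as in Lemma 1, with $M$, $h$ and $c$ rational and $v$ finite. There is an instance satisfying all the hypotheses of Theorem 2, with one fixed 0–1 variable, in which the lifted face has dimension at least $k+1$ if and only if $v$ is attained.*

**Proof.** Choose an integer $K\ge v$. Let $P$ consist of the pairs $(x,z)$, with $z$ and $x_j$ $(j\in J)$ integral, such that

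$$cx-Kz\le0,\qquad z\le1,\qquad -z\le0,\qquad Mx-hz\le0.$$

The column of $z$ is $g=(-K,1,-1,-h)$. Fix $z$ at its lower bound $0$. The restriction contains $x=0$, and $cx\le0$ is valid for it. Write $a_1,a_2$ for the first two coordinates of $a$. By (1), the lifting function of $cx\le 0$ satisfies

$$\Phi(a)\ge a_1\ \text{ for all }a,\qquad \Phi(a)=+\infty\ \text{ if }a_2>1,\qquad \Phi(g)=-v.$$

Let $\chi(a)=0$ if $a$ is an integer multiple of $g$, and let $\chi(a)=1$ otherwise. Then $\chi(a+a')\le\chi(a)+\chi(a')$, so

$$\phi(a)=a_1+(K-v)\bigl(a_2-\chi(a)\bigr)$$

is superadditive. Also $\phi(g)=-v=\Phi(g)$. If $a\ne g$ and $a_2\le1$, then either $\chi(a)=1$, or $a=a_2g$ with $a_2$ a nonpositive integer. In both cases $\phi(a)\le a_1\le\Phi(a)$. Hence $\phi\le\Phi$ everywhere.

The lifted inequality is $cx-vz\le0$. It is valid at $z=0$ by the first constraint, and at $z=1$ by the definition of $v$. Its face is therefore the convex hull of the points of $P$ at which it is tight. The tight points with $z=0$ generate the initial face, of dimension $k$. Those with $z=1$ are exactly the pairs $(x,1)$ with $x\in S$ and $cx=v$. So the dimension exceeds $k$ precisely when $v$ is attained. $\square$

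**Remark 5.** The construction also works for irrational data. Apply it to

$$\sup\{x_1-\sqrt2\,x_2:\ x_1-\sqrt2\,x_2\le0,\ x_2\ge1,\ x\in\mathbb Z^2\}=0,$$

a classical example of an unattained supremum. It follows that, with $\Phi$ defined by (1), rationality of $A$ cannot be dropped from Theorem 2(ii).

## References

Atamtürk, A. 2004. Sequence independent lifting for mixed-integer programming. *Oper. Res.* **52** 487–490.

Conforti, M., G. Cornuéjols, G. Zambelli. 2014. *Integer Programming.* Springer, Cham.

Dickson, L. E. 1913. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *Amer. J. Math.* **35** 413–422.

Gu, Z., G. L. Nemhauser, M. W. P. Savelsbergh. 2000. Sequence independent lifting in mixed integer programming. *J. Combinat. Optim.* **4** 109–129.

Li, K., Y.-R. Wang, W.-K. Chen, Y.-H. Dai. 2026. On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358.

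Meyer, R. R. 1974. On the existence of optimal solutions to integer and mixed-integer programming problems. *Math. Programming* **7** 223–235.

Richard, J.-P. P., M. Tawarmalani. 2010. Lifting inequalities: A framework for generating strong cuts for nonlinear programs. *Math. Programming* **121** 61–104.

Wolsey, L. A. 1977. Valid inequalities and superadditivity for 0/1 integer programs. *Math. Oper. Res.* **2** 66–77.
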